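# Polynomial-time minimax rates for the zero part of a zero-inflated Poisson regression single-index model

Claude

*Autonomous unpublished manuscript*

**Abstract** A single index is used in zero-inflated Poisson regression to escape the curse of dimensionality. We show that the curse returns when computing time is limited, and we determine its cost. The model has $d$ standard normal covariates, a logistic zero part, and a log Poisson mean that is an unknown function of one index with $r\ge2$ bounded derivatives. With unlimited computation, the zero part can be estimated at the parametric rate for $d\le n^{1/3}$. For $d=(\log n)^{c}$ with $c>1$, we construct a polynomial-time estimator with rate $n^{-r/(2r+2)+o(1)}$. No polynomial-time estimator has a better exponent uniformly over the model, provided the continuous learning with errors problem is subexponentially hard. For $c<1$, exponents arbitrarily close to $1/2$ are attainable. More generally, if $(\log n)^{1+\eta_0}\le d\le n$ and $\log d=(\log n)^{1-b+o(1)}$, the exponent $rb/(2rb+2)$ is attained in polynomial time, and it is unconditionally optimal among estimators that make polynomially many statistical queries. The same exponents govern the detection of a constant zero-inflation probability.

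**Keywords** Charlier polynomial · Computational lower bound · Minimax rate · Single-index model · Zero-inflated Poisson regression

## 1 Introduction

Counts recorded in medicine, ecology and industry often include more zeros than a Poisson law can explain. The standard remedy is the zero-inflated Poisson (ZIP) distribution

$$\Pr(Y=y)=\pi I_{\{y=0\}}+(1-\pi)\frac{e^{-\lambda}\lambda^y}{y!},\qquad y=0,1,2,\ldots, \tag{1}$$

in which a fraction $\pi$ of the population is not at risk. Unmodeled variation in $\lambda$ also produces extra zeros. Conclusions about $\pi$ therefore depend on how well the Poisson mean is modeled.

Lambert (1992) let $\operatorname{logit}\pi$ and $\log\lambda$ be linear in covariates. Partially linear versions followed; see Llop et al. (2026) for a recent one. For problems with many covariates, Lu and Li (2016) placed an unknown function of a single index in $\log\lambda$, following Ichimura (1993), Carroll et al. (1997) and Yu and Ruppert (2002). They established root-$n$ efficiency of the spline maximum likelihood estimator in fixed dimension. Their theory concerns a global maximizer, whereas their algorithm is Fisher scoring from a random direction. This leaves a basic question open. When the dimension grows, how accurately can the zero part be estimated by a procedure that can actually be computed?

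The index itself is known to be hard to find for some links. Damian et al. (2024) showed that, for normal covariates and a fixed link, the sample size needed by statistical query algorithms is a power of $d$ determined by the link; see also Chen et al. (2026). Song et al. (2021) derived the hardness of learning noisy periodic links from the continuous learning with errors (CLWE) problem of Bruna et al. (2021). These results do not give a rate for the zero part. The index is only a nuisance parameter here, and the links that hide it best have the least effect on the counts.

We answer the question for normal covariates and links with $r$ bounded derivatives. Call $\kappa$ the exponent of an estimator if its error is $n^{-\kappa+o(1)}$, uniformly over the model. Without a limit on computation, the exponent is $1/2$ for $d=n^{o(1)}$, and the average of $\pi$ remains root-$n$ estimable up to $d=n^{1/3}$. In polynomial time the situation is as follows.

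| Dimension | Exponent attained | Not improvable by |
|---|---|---|
| $d=(\log n)^c$, $c<1$ | arbitrarily close to $1/2$ | any estimator |
| $d=(\log n)^c$, $c>1$ | $r/(2r+2)$ | statistical query estimators; all polynomial-time estimators if CLWE is subexponentially hard |
| $\log d=(\log n)^{1-b}$, $0<b<1$ | $rb/(2rb+2)$ | statistical query estimators |
| $d=n^c$, $0<c\le1$ | $0$ | statistical query estimators |

Thus a polynomial loss in rate, even for one scalar parameter, appears as soon as $d$ is slightly larger than $\log n$. We know of no earlier determination of a computational minimax exponent for a regression parameter in a single-index model with an unknown smooth link.

Several of our tools have precedents. Unbiased estimation of powers of a Poisson mean and Chebyshev moment matching are used by Wu and Yang (2019). Latent proportions in Poisson mixtures are studied by Mao and Lindsay (2007) and Ali (2026). Estimating equations that are insensitive to a nuisance parameter to high order appear in Mackey et al. (2018), Bonhomme et al. (2024) and Jin et al. (2025). Directions are recovered from Hermite moments by Dudeja and Hsu (2018), and from spectral methods with transformed responses by Chen and Meka (2020). Our statistical query argument follows Diakonikolas et al. (2017). Lemma 6 is a quantitative version of the theorem of Damian et al. (2024) that smooth links can hide a direction from any given number of moments.

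Section 2 describes the model and the estimator. Section 3 states the upper and lower bounds, and Sect. 4 treats testing for zero inflation. Proofs are in the Appendix.

## 2 Model and method

### 2.1 ZIP regression single-index model

Let $\mathbf z\sim N(\mathbf 0,\mathbf I_d)$ and $\mathbf w=(1,\mathbf z^{\mathrm T})^{\mathrm T}$. Given $\mathbf z$, the count $Y$ follows (1) with

$$\operatorname{logit}\pi(\mathbf z)=\mathbf w^{\mathrm T}\boldsymbol\alpha,\qquad \log\lambda(\mathbf z)=\psi(\mathbf z^{\mathrm T}\boldsymbol\beta),\qquad \|\boldsymbol\beta\|=1. \tag{2}$$

This is the model of Lu and Li (2016) with normal covariates, all of which enter the index, and with the intercept absorbed in $\psi$. The targets are $\boldsymbol\alpha$ and the proportion not at risk, $\bar\pi=E\pi(\mathbf z)$. We assume that $\|\boldsymbol\alpha\|\le L$ and that $\psi$ and its first $r$ derivatives are bounded by $L$. Write $q=1-\pi$ and $\mathcal J=[e^{-L},e^L]$.

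The method rests on the Charlier polynomials

$$Q_K(y;\mu)=\sum_{j=0}^K\binom Kj(-\mu)^{-j}\,y(y-1)\cdots(y-j+1).$$

They satisfy $Q_K(0;\mu)=1$ and have mean $(1-\lambda/\mu)^K$ under the Poisson law with mean $\lambda$. Hence, for any working mean $f:\mathbb R^d\to\mathcal J$,

$$E[Q_K(Y;f(\mathbf z))\mid\mathbf z]=\pi(\mathbf z)+q(\mathbf z)\{1-\lambda(\mathbf z)/f(\mathbf z)\}^K. \tag{3}$$

For even $K$ the last term is nonnegative. Put

$$B_K(f)=E[q(1-\lambda/f)^K],\qquad \boldsymbol\xi_K(f)=E[\mathbf wQ_K(Y;f(\mathbf z))],\qquad \boldsymbol\xi=E[\mathbf w\pi(\mathbf z)].$$

The first coordinate of $\boldsymbol\xi_K(f)$ is $\bar\pi+B_K(f)$. Minimizing it over $f$ therefore minimizes the bias. To pass from an estimate $\boldsymbol\xi'$ of $\boldsymbol\xi$ to an estimate of $\boldsymbol\alpha$, define

$$\mathbf a(\boldsymbol\xi')=\arg\min_{\|\mathbf a\|\le L}\{E\log(1+e^{\mathbf w^{\mathrm T}\mathbf a})-\mathbf a^{\mathrm T}\boldsymbol\xi'\}.$$

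By rotational symmetry this is a two-dimensional convex problem.

### 2.2 Algorithm

Suppose $\log d=(\log n)^{1-b+o(1)}$ with $0<b\le1$. Let $\ell=\log\log n$, fix an even integer $p\ge30r/b$, and set

$$k=\Big\lfloor\frac{\log n}{10\log d}\Big\rfloor,\quad K=2\Big\lceil\frac{\log n}{2(rb+1)\ell}\Big\rceil,\quad \varepsilon=(\log n)^{-r-2},\quad \sigma^2=\frac{2p\log k}{k}.$$

Let $h_j$ be the orthonormal Hermite polynomials, and let $h_\iota(\mathbf z)$ be their products, indexed by multi-indices $\iota$. Define the multipliers

$$m_j=\sum_{i=1}^r(-1)^{i-1}\binom ri\cos^j(i\sigma).$$

Each step below estimates expectations of known functions $g(\mathbf z,Y)$. Split the sample into five equal parts and use one part for each step. Estimate each expectation by the median of $\lceil(\log n)^{3/2}\rceil$ block means. By the inequalities of Chebyshev and Hoeffding, with probability tending to one, polynomially many such estimates all satisfy

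$$|\widehat{Eg}-Eg|\le\tau(Eg^2)^{1/2},\qquad \tau=n^{-1/2}\log n. \tag{4}$$

To *clip* a ratio means to project it onto $\mathcal J$; an undefined ratio is replaced by 1.

**Step 1.** Estimate the Hermite coefficients of degree at most $k$ of $F_1=E[Y\mid\mathbf z]=q\lambda$ and $F_2=E[Y(Y-1)\mid\mathbf z]=q\lambda^2$. Multiply those of degree $j$ by $m_j$ to form polynomials $\hat F_1$ and $\hat F_2$. Let $\tilde\lambda$ be the clipped ratio $\hat F_2/\hat F_1$.

**Step 2.** Put $\tilde{\boldsymbol\alpha}=\mathbf a(\hat{\boldsymbol\xi}_p(\tilde\lambda))$ and $\tilde q=1/(1+e^{\mathbf w^{\mathrm T}\tilde{\boldsymbol\alpha}})$.

**Step 3.** Estimate the matrix $\mathbf V$ with columns $E[Y\tilde q^{-1}(\mathbf zh_\iota-\nabla h_\iota)]$, $|\iota|<k$. For each $\mu$ in a grid of mesh $\varepsilon$ in $\mathcal J$, also estimate

$$\mathbf M_\mu=E[YQ_K(Y-1;\mu)\,\tilde q^{-1}(\mathbf z\mathbf z^{\mathrm T}-\mathbf I_d)].$$

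The leading left singular vectors of these estimated matrices are the candidate directions.

**Step 4.** Cover $[-(\log n)^{1/2},(\log n)^{1/2}]$ by consecutive bins $I$ of length $\varepsilon$. For a candidate direction $\mathbf v$, define $f_{\mathbf v}$ on $\{\mathbf z^{\mathrm T}\mathbf v\in I\}$ as the clipped ratio of the estimates of $E[Y(Y-1)I_{\{\mathbf z^{\mathrm T}\mathbf v\in I\}}]$ and $E[YI_{\{\mathbf z^{\mathrm T}\mathbf v\in I\}}]$. Put $f_{\mathbf v}=1$ outside the bins.

**Step 5.** Among the functions $f_{\mathbf v}$ and the grid constants $\mu$, choose the $\hat f$ for which $\hat{\boldsymbol\xi}_K(f)$ has the smallest first coordinate. Report that coordinate as $\hat\pi$, and report $\hat{\boldsymbol\alpha}=\mathbf a(\hat{\boldsymbol\xi}_K(\hat f))$.

Only $n^{1/10+o(1)}$ expectations are estimated, so the running time is polynomial in $n$.

### 2.3 Comments on the choice of $k$ and $K$

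Moments of degree up to about $k=(\log n)^{b+o(1)}$ are affordable, and they reveal oscillations of the link up to frequency about $k^{1/2}$. Faster oscillations have amplitude at most about $k^{-r/2}$. By (3) they cause a bias of about $k^{-rK/2}$, while the standard error is about $(K!/n)^{1/2}$. Our choice of $K$ makes both equal to $n^{-\kappa(b)+o(1)}$, where

$$\kappa(b)=\frac{rb}{2rb+2}.$$

This reasoning overlooks large movements of the link at rare values of the index, which the $K$th power magnifies. The matrices $\mathbf M_\mu$ are included to detect them.

## 3 Asymptotic results

A *statistical query (SQ) estimator* does not see the sample. It chooses functions $g(\mathbf z,y)$, adaptively and possibly at random, and for each it receives an arbitrary number within $n^{-1/2}(Eg^2)^{1/2}$ of $Eg$. We allow a number of queries bounded by any fixed power of $n$, and unlimited computation between queries. This is a real-valued version of the model of Feldman et al. (2017). The algorithm of Sect. 2.2 is an SQ estimator, since it needs only (4).

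A *polynomial-time estimator* is a randomized algorithm that sees the whole sample and runs in time polynomial in $n$. As is customary, real numbers are handled to polynomially many bits. In the expressions $2\pi$ and $8\pi$, the letter $\pi$ denotes the circle constant.

We use the following conditions.

(C1) The data are $n$ independent observations from (1) and (2), with $\mathbf z\sim N(\mathbf 0,\mathbf I_d)$ and $d=d_n$.

(C2) The integer $r\ge2$ and the number $L\ge1$ are fixed and known. The parameter set $\mathcal P$ consists of all $(\boldsymbol\alpha,\boldsymbol\beta,\psi)$ with $\|\boldsymbol\alpha\|\le L$, $\|\boldsymbol\beta\|=1$, $\psi\in C^r(\mathbb R)$ and $\max_{0\le j\le r}\|\psi^{(j)}\|_\infty\le L$.

(C3) For some $\eta_0>0$ and $b\in[0,1]$, we have $(\log n)^{1+\eta_0}\le d\le n$ and $\log d=(\log n)^{1-b+o(1)}$.

(C4) Consider independent pairs $(\mathbf x,t)$ with $\mathbf x\sim N(\mathbf 0,\mathbf I_m)$. In the planted case,
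$$t=(8\pi m)^{1/2}\mathbf x^{\mathrm T}\boldsymbol\beta+W/m \pmod{2\pi},$$
where $W\sim N(0,1)$ is independent noise and $\boldsymbol\beta$ is drawn once, uniformly from the unit sphere. In the null case, $t$ is uniform and independent of $\mathbf x$. For every $\eta>0$, the largest difference between the two acceptance probabilities of a randomized circuit of size $\exp(m^{1-\eta})$ tends to zero as $m\to\infty$.

**Remark 1** Condition C3 holds with $b=1$ when $d=(\log n)^c$, $c>1$, and with $b=0$ when $d=n^c$, $0<c\le 1$. Condition C4 is an unproved complexity hypothesis, used only in Theorem 4 and Theorem 5(d). It is the subexponential form of the hardness of CLWE. Bruna et al. (2021) gave a quantum reduction from worst-case lattice problems to CLWE with this frequency and inverse-polynomial noise. Gupte et al. (2022) gave reductions from the ordinary learning with errors problem.

**Theorem 1** (Unrestricted estimation) *Suppose C1 and C2 hold and $d\le n^{1/3}$. There are estimators such that, uniformly over $\mathcal P$,*
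$$\|\hat{\boldsymbol\alpha}-\boldsymbol\alpha\|=O_p\{(d/n)^{1/2}\},\qquad \hat\pi-\bar\pi=O_p(n^{-1/2}).$$

**Theorem 2** (Estimation in polynomial time) *Suppose C1 and C2 hold.*

*(a) If C3 holds with $b>0$, the estimator of Sect. 2.2 satisfies, for every $\eta>0$,*
$$\sup_{\mathcal P}\Pr\big(\|\hat{\boldsymbol\alpha}-\boldsymbol\alpha\|+|\hat\pi-\bar\pi|>n^{-\kappa(b)+\eta}\big)\to0 .$$

*(b) If $d\le(\log n)^{1-\eta_0}$ for some $\eta_0>0$, then for every $\eta>0$ some polynomial-time estimator satisfies the same statement with $1/2$ in place of $\kappa(b)$.*

**Theorem 3** (Statistical query lower bound) *Suppose C1–C3 hold and let $\eta>0$. For every SQ estimator $\hat{\boldsymbol\alpha}$ there are parameters in $\mathcal P$, with $\pi(\mathbf z)$ constant, and admissible answers to the queries, for which*
$$\Pr\big(\|\hat{\boldsymbol\alpha}-\boldsymbol\alpha\|>n^{-\kappa(b)-\eta}\big)\ge\tfrac12-o(1).$$
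*The same holds for estimators of $\bar\pi$.*

**Theorem 4** (Polynomial-time lower bound) *Suppose C1–C4 hold and let $\eta>0$. Every polynomial-time estimator $\hat{\boldsymbol\alpha}$ satisfies*
$$\liminf_{n\to\infty}\ \sup_{\mathcal P}\Pr\big(\|\hat{\boldsymbol\alpha}-\boldsymbol\alpha\|>n^{-r/(2r+2)-\eta}\big)\ge\tfrac12 .$$
*The same holds for estimators of $\bar\pi$.*

**Remark 2** Theorems 2 and 3 identify $\kappa(b)$ as the optimal SQ exponent for all $b\in[0,1]$; the upper bound is trivial when $b=0$. For $b=1$, Theorems 2 and 4 identify it as the optimal exponent among all polynomial-time estimators, under C4. With four derivatives, as assumed by Lu and Li (2016), it equals $2/5$. In particular, under C3 and C4, Fisher scoring with polynomially many restarts and iterations cannot be uniformly root-$n$ consistent, however the knots are chosen in polynomial time. For $b<1$ we do not prove optimality beyond SQ estimators.

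**Remark 3** The lower bounds pass to any larger model that contains (2) with normal covariates. They are minimax statements, and the unfavorable links depend on $n$, so they do not conflict with asymptotic theory for a fixed dimension and a fixed link. Theorem 2 relies on the normality of $\mathbf z$. Its purpose is to identify the exponent, and the factors $n^{o(1)}$ may be large in practice.

## 4 Testing for zero inflation

The same exponents decide whether structural zeros can be detected at all. Replace the logistic part of (2) by a constant $\pi\in[0,1/2]$, leave $(\boldsymbol\beta,\psi)$ unknown as in C2, and consider

$$H_0:\pi=0\qquad\text{against}\qquad H_1:\pi\ge\Delta_n .$$

Call a sequence of tests *consistent* if the sum of its two maximal error probabilities tends to zero, and *powerless* if that sum has lower limit at least one. SQ tests and polynomial-time tests are defined as in Sect. 3.

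**Theorem 5** (Detection boundary) *Suppose C1 and C2 hold with this zero part, and let $\eta>0$.*

*(a) If $d\le n^{1/3}$ and $n^{1/2}\Delta_n\to\infty$, a consistent test exists.*

*(b) If C3 holds with $b>0$ and $\Delta_n\ge n^{-\kappa(b)+\eta}$, there is a consistent test that is both polynomial-time and SQ.*

*(c) If C3 holds and $\Delta_n\le n^{-\kappa(b)-\eta}$, every SQ test is powerless.*

*(d) If C3 and C4 hold and $\Delta_n\le n^{-r/(2r+2)-\eta}$, every polynomial-time test is powerless.*

## A Appendix

### A.1 Notations and lemmas

Write $u=\mathbf z^{\mathrm T}\boldsymbol\beta$, $\Lambda=e^\psi$ and $\kappa=\kappa(b)$. Constants $C$ may change from line to line. They do not depend on $n$, $d$, $k$, $K$ or the parameter, and statements are made for large $n$. When $K=O(\log n/\ell)$ we have $C^K=n^{o(1)}$.

We use three standard facts, in which $W$ is standard normal.

- Mehler's formula: $Eh_j(\rho x+(1-\rho^2)^{1/2}W)=\rho^jh_j(x)$.
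- Cramér's inequality: $|h_j(x)|\le1.09\,e^{x^2/4}$ for real $x$.
- Hypercontractivity: $\|P\|_4\le3^{k/2}\|P\|_2$ for polynomials $P$ of degree at most $k$ in normal variables.

**Lemma 1** *(a) Let $Y$ be Poisson with mean $\lambda$, let $\lambda$ and $\mu$ lie in a fixed compact subset of $(0,\infty)$, and let $K\ge1$. Then $Q_K(Y;\mu)$ and $YQ_K(Y-1;\mu)$ have means $(1-\lambda/\mu)^K$ and $\lambda(1-\lambda/\mu)^K$. Both have second moment at most $C^KK!$.*

*(b) For even $K$ and $f:\mathbb R^d\to\mathcal J$, $\|\boldsymbol\xi_K(f)-\boldsymbol\xi\|\le2B_K(f)\log n+C^K/n$.*

*(c) For every $\boldsymbol\xi'$, $\|\mathbf a(\boldsymbol\xi')-\boldsymbol\alpha\|\le C\|\boldsymbol\xi'-\boldsymbol\xi\|$.*

**Lemma 2** *Let $F$ depend only on the projection $\mathbf z_S$ of $\mathbf z$ onto a subspace of dimension at most two, and let its derivatives of orders $0,\ldots,r$ be bounded by $C$. Let $F_{[j]}$ be its Hermite component of degree $j$. If $r\sigma\le1$, then $m_0=1$, $|m_j|\le2^re^{-j\sigma^2/2}$, and*
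$$\Big|F-\sum_{j\ge0}m_jF_{[j]}\Big|\le C\sigma^r(1+\|\mathbf z_S\|)^r .$$

**Lemma 3** *Let $\varepsilon=(\log n)^{-A}$ for a fixed $A\ge2$, and suppose (4) holds in Step 4. If $\mathbf v$ is within $\varepsilon$ of $\boldsymbol\beta$ or $-\boldsymbol\beta$, then $B_K(f_{\mathbf v})\le(C\varepsilon\log n)^K+C^Kn^{-1/2}$.*

**Lemma 4** *Suppose C1–C3 hold with $b>0$, and (4) holds in Steps 1–3. Fix $\eta>0$. Then either some candidate direction is within $\varepsilon$ of $\pm\boldsymbol\beta$, or some grid constant satisfies $B_K(\mu)\le n^{-\kappa+\eta}$.*

**Lemma 5** *Fix $\pi_0\in\{0,1/2\}$, $s\ge0$ and $\eta>0$, and let $a=(\log n)^{-s/2+o(1)}\le1/4$. There are a number*
$$\pi_1=\pi_0+n^{-(1+\eta)s/(2s+2)+o(1)},\qquad \pi_1-\pi_0\to0,$$
*and $2\pi$-periodic functions $f_0,f_1:\mathbb R\to[-1,1]$, holomorphic and bounded by 2 on $|\operatorname{Im}t|\le1$, with the following property. Let $p_i(y\mid t)$ be the law (1) with parameters $\pi_i$ and $1+af_i(t)$. Let $\bar p_i(y)$ be its average over uniform $t$, and put $\omega(y)=2^{-y}/(12\,y!)$. Then $\omega(y)\le p_i(y\mid t)$ and*
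$$\sum_y\frac{\{\bar p_1(y)-\bar p_0(y)\}^2}{\omega(y)}\le n^{-1-\eta+o(1)}. \tag{5}$$

**Lemma 6** *There is an absolute constant $A_0$ with the following property. For each $k\ge1$ and $\gamma=A_0k^{1/2}$, there is a smooth increasing $\theta:\mathbb R\to\mathbb R$ with $\|\theta^{(j)}\|_\infty\le C_j\gamma^j$ for all $j\ge1$, such that for $u\sim N(0,1)$ and every bounded measurable $2\pi$-periodic $f$,*
$$E[h_j(u)f(\theta(u))]=\frac{I_{\{j=0\}}}{2\pi}\int_0^{2\pi}f(t)\,dt,\qquad0\le j\le k. \tag{6}$$

**Remark 4** Lemmas 1–4 give the upper bounds. Lemma 5 provides two ZIP models with different zero parts and almost the same marginal law of $Y$. Lemma 6 hides their dependence on $\mathbf z$, using oscillations of frequency only $k^{1/2}$.

### A.2 Proof of Lemma 1

*Proof* (a) The falling factorial $(Y)_j$ has mean $\lambda^j$ and second moment $\sum_i\binom ji^2i!\,\lambda^{2j-i}\le C^jj!$. The binomial theorem and Minkowski's inequality give the claims for $Q_K(Y;\mu)$. The other claims follow from $E[Yg(Y-1)]=\lambda Eg(Y)$. For the second moment, use $y+1\le2^y$ and apply the first bound with mean $2\lambda$.

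(b) For a unit vector $\mathbf x$, (3) gives
$$\mathbf x^{\mathrm T}(\boldsymbol\xi_K(f)-\boldsymbol\xi)=E[\mathbf x^{\mathrm T}\mathbf w\,q(1-\lambda/f)^K].$$
Split according to whether $|\mathbf x^{\mathrm T}\mathbf w|\le2\log n$, and use $|1-\lambda/f|\le C$ on the complement.

(c) For a unit vector $\mathbf x$ we have $E(\mathbf x^{\mathrm T}\mathbf w)^2=1$ and $E(\mathbf x^{\mathrm T}\mathbf w)^4\le3$. If $\|\mathbf a\|\le L$, the inequalities of Cauchy–Schwarz and Chebyshev give
$$E[(\mathbf x^{\mathrm T}\mathbf w)^2I_{\{|\mathbf w^{\mathrm T}\mathbf a|\le4L\}}]\ge1/2.$$
So $\mathbf a\mapsto E\log(1+e^{\mathbf w^{\mathrm T}\mathbf a})$ is strongly convex on the ball, with a constant that does not depend on $d$. Its gradient at $\boldsymbol\alpha$ is $\boldsymbol\xi$, and (c) follows. □

### A.3 Proof of Lemma 2

*Proof* Let $\mathbf W$ be an independent copy of $\mathbf z$, and put $\phi(t)=F(\mathbf z\cos t+\mathbf W\sin t)$. Then $|\phi^{(r)}|\le C(1+\|\mathbf z_S\|+\|\mathbf W_S\|)^r$. The $r$th difference
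$$\phi(0)-\sum_{i=1}^r(-1)^{i-1}\binom ri\phi(i\sigma)$$
is at most $\sigma^r$ times this bound in absolute value. Take expectations over $\mathbf W$ and apply Mehler's formula. The bound on $m_j$ follows from $0<\cos(i\sigma)\le e^{-\sigma^2/2}$. □

### A.4 Proof of Lemma 3

*Proof* Replacing $(\boldsymbol\beta,\psi)$ by $(-\boldsymbol\beta,\psi(-\cdot))$ if necessary, assume $\|\mathbf v-\boldsymbol\beta\|\le\varepsilon$. The event $\Omega=\{|\mathbf z^{\mathrm T}(\mathbf v-\boldsymbol\beta)|\le\varepsilon\log n\}$ fails with probability smaller than any power of $n$. If $\Omega$ holds and $\mathbf z^{\mathrm T}\mathbf v$ lies in a bin $I$ with midpoint $t$, then $\lambda(\mathbf z)=\Lambda(t)+O(\varepsilon\log n)$.

The bin has probability $P_I\ge n^{-1/2-o(1)}$. Also $q\ge n^{-o(1)}$ outside an event of probability $1/n$. Hence the two expectations in Step 4,
$$A_j=E[q\lambda^jI_{\{\mathbf z^{\mathrm T}\mathbf v\in I\}}],\qquad j=1,2,$$
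satisfy $A_1\ge n^{-o(1)}P_I$ and $A_2/A_1=\Lambda(t)+O(\varepsilon\log n)$. By (4), their estimation errors are at most $C\tau P_I^{1/2}\le n^{-1/4+o(1)}A_1$.

Thus $|f_{\mathbf v}-\lambda|\le C\varepsilon\log n$ on $\Omega\cap\{|\mathbf z^{\mathrm T}\mathbf v|\le(\log n)^{1/2}\}$. The complement of this event has probability at most $2n^{-1/2}$, and $|1-\lambda/f_{\mathbf v}|\le C$ there. □

### A.5 Proof of Lemma 4

*Proof* We have $k=(\log n)^{b+o(1)}$, $d=n^{o(1)}$ and $K!=n^{1/(rb+1)+o(1)}$. There are at most $n^{1/10+o(1)}$ multi-indices of degree at most $k$. Consequently
$$\sigma^{rK}C^K=n^{-\kappa+o(1)},\qquad d\,\tau\,(C^KK!)^{1/2}=n^{-\kappa+o(1)}. \tag{7}$$

We first bound the error of the pilot $\tilde{\boldsymbol\alpha}$. Lemma 2 applies to $F_1$ and $F_2$. The terms of degree above $k$ have $L_2$ norm at most $Ce^{-k\sigma^2/2}=Ck^{-p}$. By (4), the estimation of the remaining coefficients adds at most $n^{-1/4}$ in $L_2$. Moreover,
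$$|\tilde\lambda-\lambda|\le C\min\{1,(|\hat F_1-F_1|+|\hat F_2-F_2|)/q\},$$
and all moments of $1/q$ are bounded. Since $\min(1,x+y)^p\le2^p(x^p+y)$ for $x,y\ge0$,
$$B_p(\tilde\lambda)\le C(\sigma^{rp}+k^{-p}+n^{-1/4})\le C(\log n)^{-3r-8}.$$
The last step uses $k\ge(\log n)^{b/2}$, $\sigma^2\le k^{-1/2}$ and $p\ge30r/b$. Lemma 1 and (4) now give $\|\tilde{\boldsymbol\alpha}-\boldsymbol\alpha\|\le\varepsilon^3$.

Put $\chi=q/\tilde q$ and $D=|\mathbf w^{\mathrm T}(\tilde{\boldsymbol\alpha}-\boldsymbol\alpha)|$. Then
$$|\log\chi|\le D,\qquad\|\nabla\log\chi\|\le\varepsilon^3+LD. \tag{8}$$

Next consider $\mathbf V$. Gaussian integration by parts shows that its columns are $E[h_\iota\nabla(\lambda\chi)]$. By (8), $\nabla(\lambda\chi)-\Lambda'(u)\boldsymbol\beta$ has $L_2$ norm at most $C\varepsilon^3$. Bessel's inequality then shows that $\mathbf V$ is within $C\varepsilon^3$ of $\boldsymbol\beta\mathbf c^{\mathrm T}$ in Frobenius norm, where
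$$c_\iota=E[\Lambda'(u)h_\iota(\mathbf z)],\qquad\|\mathbf c\|^2=\sum_{j=1}^kj\Lambda_j^2,\qquad\Lambda_j=E[\Lambda(u)h_j(u)].$$
By hypercontractivity, each function averaged in $\mathbf V$ has second moment at most $Ck3^k$. So the estimation error of $\mathbf V$ is at most $n^{-1/4}$ in Frobenius norm. If $\|\mathbf c\|\ge\varepsilon^{3/2}$, the leading left singular vector is therefore within $C\varepsilon^{3/2}\le\varepsilon$ of $\pm\boldsymbol\beta$, and we are done.

Assume instead that $\|\mathbf c\|<\varepsilon^{3/2}$. Then $\sum_{j=1}^k|\Lambda_j|\le\varepsilon\le\sigma^r$. Lemma 2 and Cramér's inequality give
$$\sup_{|x|\le2}|\Lambda(x)-\Lambda_0|\le C\Big(\sigma^r+\sum_{j>k}e^{-j\sigma^2/2}\Big)\le C\sigma^r .$$
Let $\mu$ be the grid point nearest to $\Lambda_0$, and put
$$H(x)=\Lambda(x)\{1-\Lambda(x)/\mu\}^K\ge0.$$
By (7), $H\le n^{-\kappa+o(1)}$ on $[-2,2]$.

Suppose $B_K(\mu)>n^{-\kappa+\eta}$, since otherwise we are done. Then $EH(u)\ge e^{-L}n^{-\kappa+\eta}$, so almost all of $EH(u)$ comes from $|u|>2$. It follows that
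$$s_\mu:=E[H(u)(u^2-1)]\ge3EH(u)-4\sup_{|x|\le2}H(x)\ge EH(u).$$
By Lemma 1(a),
$$\mathbf M_\mu=s_\mu\boldsymbol\beta\boldsymbol\beta^{\mathrm T}+E[H(u)(\chi-1)(\mathbf z\mathbf z^{\mathrm T}-\mathbf I_d)].$$
Evaluate the last matrix at a unit vector $\mathbf x$, and split according to whether both $|\mathbf z^{\mathrm T}\mathbf x|\le\log n$ and $D\le2\varepsilon^3\log n$. By (8), its operator norm is at most
$$C\varepsilon^3(\log n)^3EH(u)+C^K/n=o(\varepsilon s_\mu).$$
By (4), (7) and Lemma 1(a), the estimation error of $\mathbf M_\mu$ is at most $n^{-\kappa+o(1)}=o(\varepsilon s_\mu)$. The leading singular vector of the estimate is therefore within $\varepsilon$ of $\pm\boldsymbol\beta$. □

### A.6 Proof of Lemma 5

*Proof* Put
$$K=\Big\lceil\frac{(1+\eta)\log n}{(s+1)\ell}\Big\rceil,\qquad\delta=(a/30)^K,\qquad\pi_1=\frac{\pi_0+\delta}{1+\delta}.$$
Then $\pi_1-\pi_0$ has the stated order. Let $T_j$ be the Chebyshev polynomials, so that $|T_j(-1/a)|\le(2/a)^j$, and define
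$$\Phi(t)=t-2\delta\sum_{j=1}^KT_j(-1/a)\frac{\sin jt}{j}.$$
On $|\operatorname{Im}t|\le2$, both $|\Phi(t)-t|$ and $|\Phi'(t)-1|$ are at most $2K2^{-K}$. By the contraction principle, $\Phi$ has a holomorphic inverse on $|\operatorname{Im}t|<3/2$ that differs from the identity by $o(1)$. Take
$$f_0(t)=\cos t,\qquad f_1(t)=\cos\Phi^{-1}(t).$$
These functions have the stated regularity. The inequality $\omega\le p_i$ holds because $1-\pi_i\ge1/3$ and $1+af_i\in[3/4,5/4]$.

If $t$ is uniform on the circle, then $\Phi^{-1}(t)$ has density $\Phi'/(2\pi)$. For $1\le j\le K$ it follows that
$$ET_j(f_0(t))=0,\qquad ET_j(f_1(t))=-\delta T_j(-1/a).$$
Let $G_i$ be the law of $1+af_i(t)$, and let $\mathrm D_0$ be the point mass at zero. The last display says that $G_1$ and $(1+\delta)G_0-\delta\mathrm D_0$ agree on polynomials of degree at most $K$. Hence the signed measure
$$\nu=\{\pi_1\mathrm D_0+(1-\pi_1)G_1\}-\{\pi_0\mathrm D_0+(1-\pi_0)G_0\}$$
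annihilates these polynomials. Its moments $\nu_j=\int(1-\lambda)^j\,d\nu(\lambda)$ vanish for $j\le K$, and $|\nu_j|\le\delta+2a^j\le3a^K$ for $j>K$.

The generating function of the Charlier polynomials is $e^{1-\lambda}\lambda^y=\sum_jQ_j(y;1)(1-\lambda)^j/j!$. Therefore
$$\bar p_1(y)-\bar p_0(y)=\frac{e^{-1}}{y!}\sum_{j>K}\frac{\nu_jQ_j(y;1)}{j!}.$$
Let $Y'$ be Poisson with mean 2. By Minkowski's inequality and Lemma 1(a), the left side of (5) equals
$$12\,E\Big\{\sum_{j>K}\frac{\nu_jQ_j(Y';1)}{j!}\Big\}^2\le\frac{C^Ka^{2K}}{K!}=n^{-1-\eta+o(1)}.\qquad\square$$

### A.7 Proof of Lemma 6

*Proof* We construct the inverse $U$ of $\theta$ as a small perturbation of $t/\gamma$. Constants $C$ in this proof are absolute. Let $\varphi$ be the standard normal density, and put $g_j=h_j\varphi$.

Cauchy's estimate for the generating function $e^{\zeta v-v^2/2}$ on the circle $|v|=j^{1/2}/8$ gives $|h_j(\zeta)|\le C^je^{|\zeta|^2/16}$ for complex $\zeta$. So for $i,j\le k$, each of $g_j$, $g_j'$ and $g_ig_j$ is an entire function $g$ with
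$$|g(x+\mathrm iy)|\le C^ke^{-x^2/4+2y^2}.$$
Shifting the contour shows that $\hat g(v)=\int g(x)e^{-\mathrm ivx}dx$ satisfies $|\hat g(v)|\le C^ke^{-v^2/8}$.

For $t$ in the strip $S=\{|\operatorname{Im}t|\le1\}$, put $x_l=(t+2\pi l)/\gamma$, $l\in\mathbb Z$. Poisson summation gives
$$\frac{2\pi}{\gamma}\sum_lg(x_l)=\sum_{v\in\mathbb Z}\hat g(v\gamma)e^{\mathrm ivt}=\int g+O(C^ke^{-\gamma^2/8}). \tag{9}$$
For $0\le j\le k$ and $\mathbf c\in\mathbb C^{k+1}$, define
$$R_j(t)=\sum_{v\ne0}\frac{\hat g_j(v\gamma)}{\mathrm iv\gamma}e^{\mathrm ivt},\qquad N_j(\mathbf c,t)=\frac{2\pi}\gamma\sum_l\int_{x_l}^{x_l+\sum_ic_ig_i(x_l)}g_j(\zeta)\,d\zeta .$$
Both are $2\pi$-periodic in $t$, and $|R_j|\le C^ke^{-\gamma^2/8}$ on $S$. We solve $\mathbf N(\mathbf c,t)+\mathbf R(t)=\mathbf 0$ for $\mathbf c$.

Let $\mathbf G=(\int g_ig_j)_{0\le i,j\le k}$. For real $\mathbf c$ and $P=\sum c_ih_i$, hypercontractivity gives
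$$E[P(u)^2I_{\{u^2>8k\}}]\le2^{1/2}(3e^{-2})^k\|\mathbf c\|^2\le0.6\|\mathbf c\|^2.$$
Hence $\mathbf c^{\mathrm T}\mathbf G\mathbf c\ge0.4\,\varphi((8k)^{1/2})\|\mathbf c\|^2$, so that $\|\mathbf G^{-1}\|\le C^k$.

Take $A_0$ large. On the ball $\|\mathbf c\|\le e^{-\gamma^2/16}$, (9) and the bound on $g_j'$ give
$$\|\partial\mathbf N/\partial\mathbf c-\mathbf G\|\le C^ke^{-\gamma^2/16}.$$
Since $\mathbf N(\mathbf 0,t)=\mathbf 0$, the map $\mathbf c\mapsto\mathbf c-\mathbf G^{-1}\{\mathbf N(\mathbf c,t)+\mathbf R(t)\}$ sends this ball into itself and has Lipschitz constant at most $1/2$, uniformly over $t\in S$. Its fixed point $\mathbf c(t)$ is the uniform limit of the iterates started at zero. It is therefore holomorphic, $2\pi$-periodic, and real for real $t$.

Set
$$U(t)=t/\gamma+\sum_ic_i(t)g_i(t/\gamma).$$
For large $A_0$ we have $|\gamma U(t)-t|\le1/2$ on $S$. By Cauchy's estimates, on the real line $\gamma U'\in[1/2,3/2]$ and $|\gamma U^{(j)}|\le j!$ for $j\ge2$. So $\theta=U^{-1}$ satisfies the stated derivative bounds.

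Finally, the upper limit of integration in $N_j(\mathbf c(t),t)$ is $U(t+2\pi l)$. Differentiate $N_j(\mathbf c(t),t)+R_j(t)=0$, and use the first equality in (9) together with $\int g_j=I_{\{j=0\}}$. This yields
$$\sum_lg_j(U(t+2\pi l))\,U'(t+2\pi l)=\frac{I_{\{j=0\}}}{2\pi}.$$
The substitution $u=U(t)$ gives (6). □

### A.8 Proof of Theorem 1

*Proof* Let $\mathcal F$ consist of the functions $g(\mathbf z^{\mathrm T}\mathbf v)$ in which $\mathbf v$ runs over an $n^{-1}$-net of the sphere, and $g$ runs over a $\mathcal J$-valued $n^{-1/3}$-net, in supremum norm on $[-\log n,\log n]$, of the admissible links $e^\psi$. Extend each $g$ by 1. The usual entropy bound for smooth functions gives
$$\log|\mathcal F|\le C(d+n^{1/(3r)})\log n,$$
and some $f\in\mathcal F$ has $E(f-\lambda)^2\le Cn^{-2/3}$.

Put $Y^\circ=YI_{\{Y\ge2\}}$, so that $E[Y^\circ\mid\mathbf z,Y>0]=\lambda(\mathbf z)$. On the first half of the sample, let $\hat f$ minimize $\sum I_{\{Y>0\}}(Y^\circ-f)^2$ over $\mathcal F$. The variable
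$$X_f=I_{\{Y>0\}}\{(Y^\circ-f)^2-(Y^\circ-\lambda)^2\}$$
has mean $D(f)=E[I_{\{Y>0\}}(f-\lambda)^2]$, and $E|X_f|^j\le j!\,C^jD(f)$ for $j\ge2$. By Bernstein's inequality, with probability tending to one, the sample mean of every $X_f$ is within $D(f)/2+Cn^{-2/3}\log n$ of $D(f)$. Since $\Pr(Y>0\mid\mathbf z)\ge q/C$,
$$B_2(\hat f)\le CD(\hat f)\le Cn^{-2/3}\log n.$$

Let $\hat{\boldsymbol\xi}$ be the mean of $\mathbf wQ_2(Y;\hat f(\mathbf z))$ over the second half of the sample. By Lemma 1, its conditional bias has norm $o(n^{-1/2})$, and each coordinate has conditional variance $O(1/n)$. Take $\hat\pi$ to be its first coordinate and $\hat{\boldsymbol\alpha}=\mathbf a(\hat{\boldsymbol\xi})$, and apply Lemma 1(c). □

### A.9 Proof of Theorem 2

*Proof* (a) Work on the event where (4) holds throughout. The bound in Lemma 3 is at most $(\log n)^{-rK}+n^{-1/2+o(1)}\le n^{-\kappa}$. So by Lemmas 3 and 4, some candidate $f$ in Step 5 has $B_K(f)\le n^{-\kappa+\eta/2}$.

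By (7) and Lemma 1(a), every vector $\boldsymbol\xi_K(f)$ is estimated with error at most $n^{-\kappa+o(1)}$. Its first coordinate is $\bar\pi+B_K(f)$, so the selected function satisfies $B_K(\hat f)\le2n^{-\kappa+\eta/2}$. Parts (b) and (c) of Lemma 1 complete the proof.

(b) Fix $A>\max(1,1/\eta)$, and put $\varepsilon=(\log n)^{-A-2}$ and $K=2\lceil\log n/(2A\ell)\rceil$. Omit Steps 1–3, and use an $\varepsilon$-net of the sphere as the set of candidate directions. A net obtained from a cubic grid has $\exp\{O(d\ell)\}=n^{o(1)}$ points.

By Lemma 3, some candidate has $B_K(f)\le n^{-1/2+o(1)}$. The estimation errors in Step 5 are at most $n^{-1/2+1/(2A)+o(1)}$. Conclude as in (a). □

### A.10 Proof of Theorem 3

*Proof* Let $k$ be the smallest odd integer not less than $\ell\log n/\log d$. By C3, $k=(\log n)^{b+o(1)}$ and $(k+1)/d\le d^{-c}$ for some $c>0$. Consequently $\{(k+1)/d\}^{(k+1)/4}$ is smaller than any power of $1/n$.

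Take $\gamma$ and $\theta$ from Lemma 6, and put $a=c_0\gamma^{-r}$. Apply Lemma 5 with $\pi_0=1/2$, $s=rb$ and a small $\eta'>0$ in place of $\eta$, chosen so that $\pi_1-\pi_0>2n^{-\kappa-\eta}$. Define
$$\psi_i(x)=\log\{1+af_i(\theta(x))\},\qquad i=0,1.$$
The derivatives of $f_i$ are bounded by Cauchy's estimates. So the chain rule bounds those of $\psi_i$, up to order $r$, by $Ca\gamma^r$. Hence $\psi_i$ satisfies C2 if $c_0$ is small.

Let $E_{i,\boldsymbol\beta}$ denote expectation in the model with constant zero part $\pi_i$, link $\psi_i$ and index $\boldsymbol\beta$. Let $E_i$ denote expectation when $Y\sim\bar p_i$ is independent of $\mathbf z$. For a query $g$, put
$$\|g\|_\omega^2=\sum_y\omega(y)Eg(\mathbf z,y)^2.$$
Since $\omega\le p_i$, we have $\|g\|_\omega^2\le E_{i,\boldsymbol\beta}g^2$. If $\|g\|_\omega=\infty$, the answer 0 is always admiss. Otherwise we show that the answer $E_0g$ is admissible for both values of $i$ and for most $\boldsymbol\beta$.

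First, (5) and the Cauchy–Schwarz inequality give
$$|E_1g-E_0g|=o(n^{-1/2})\|g\|_\omega.$$

Second, fix $i$ and put $D_y(x)=p_i(y\mid\theta(x))-\bar p_i(y)$. Then
$$X(\boldsymbol\beta):=E_{i,\boldsymbol\beta}g-E_ig=\sum_yE[g(\mathbf z,y)D_y(\mathbf z^{\mathrm T}\boldsymbol\beta)].$$
By (6), $D_y$ is orthogonal to $h_0,\ldots,h_k$. Also $\sum_yED_y(u)^2/\omega(y)\le C$. Mehler's formula therefore gives
$$\sum_y\frac{|E[D_y(\mathbf z^{\mathrm T}\boldsymbol\beta)D_y(\mathbf z^{\mathrm T}\boldsymbol\beta')]|}{\omega(y)}\le C|\boldsymbol\beta^{\mathrm T}\boldsymbol\beta'|^{k+1}.$$

Let $\boldsymbol\beta$ and $\boldsymbol\beta'$ be independent and uniform on the sphere. Write $E|X(\boldsymbol\beta)|$ as the pairing of $g$ with the average over $\boldsymbol\beta$ of $\operatorname{sign}\{X(\boldsymbol\beta)\}D_y(\mathbf z^{\mathrm T}\boldsymbol\beta)$. The Cauchy–Schwarz inequality gives
$$E|X(\boldsymbol\beta)|\le C\|g\|_\omega\{E(\boldsymbol\beta^{\mathrm T}\boldsymbol\beta')^{k+1}\}^{1/2}\le C\|g\|_\omega\Big(\frac{k+1}d\Big)^{(k+1)/4}.$$
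By Markov's inequality, the fraction of directions with $|X(\boldsymbol\beta)|>n^{-1/2}\|g\|_\omega/2$ is smaller than any power of $1/n$, uniformly in $g$.

Now run the estimator against these answers. Its queries and its output do not depend on $(i,\boldsymbol\beta)$. By a union bound, with probability $1-o(1)$ over $\boldsymbol\beta$ and the internal randomness, all the answers are admissible for both values of $i$. The oracle gives these answers whenever they are admissible, and the true expectations otherwise.

The two values of $\bar\pi$ are more than $2n^{-\kappa-\eta}$ apart, and so are the two values of $\boldsymbol\alpha$. Any output thus misses at least one of them by more than $n^{-\kappa-\eta}$. Averaging over $i$ and $\boldsymbol\beta$ proves the theorem. □

### A.11 Proof of Theorem 4

*Proof* For a small $\eta'\in(0,\eta_0)$, put
$$m=\lceil(\log n)^{1+\eta'}\rceil\le d,\qquad\gamma=(8\pi m)^{1/2},\qquad a=c_0\gamma^{-r}.$$
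Apply Lemma 5 with $\pi_0=1/2$, $s=r(1+\eta')$ and $\eta'$ in place of $\eta$. If $\eta'$ is small enough, then $\pi_1-\pi_0>2n^{-r/(2r+2)-\eta}$. As before, $\psi_i(x)=\log\{1+af_i(\gamma x)\}$ satisfies C2 for small $c_0$.

We convert a pair $(\mathbf x,t)$ from C4 into an observation $(\mathbf z,Y)$. Append $d-m$ independent standard normal coordinates to $\mathbf x$ to obtain $\mathbf z$. Drawing $Y$ from $p_i(\cdot\mid t)$ would not produce a ZIP law, because $t$ is noisy. We therefore undo the noise first.

For $y\ge1$,
$$p_i(y\mid t)=(1-\pi_i)\frac{e^{-1}}{y!}\,\Gamma_y(t),\qquad\Gamma_y=(1+af_i)^ye^{-af_i}.$$
Since $r\ge2$, we have $a\log n\to0$. Hence $\Gamma_y=1+o(1)$ on $|\operatorname{Im}t|\le1$, uniformly over $1\le y\le\log n$. Its Fourier coefficients satisfy $\hat\Gamma_y(0)=1+o(1)$ and $|\hat\Gamma_y(l)|\le o(1)e^{-|l|}$ for $l\ne0$. It follows that
$$\tilde\Gamma_y(t)=\sum_{|l|\le3\log n}\hat\Gamma_y(l)\,e^{l^2/(2m^2)}e^{\mathrm ilt}$$
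is real and equals $1+o(1)$, uniformly over real $t$ and these $y$. Assign probability $(1-\pi_i)e^{-1}\tilde\Gamma_y(t)/y!$ to each $y$ with $1\le y\le\log n$. These numbers are positive and sum to less than one. Assign the remaining probability to $y=0$, and draw $Y$ from the resulting law.

In the planted case, averaging over $W$ multiplies the $l$th coefficient by $e^{-l^2/(2m^2)}$. So
$$E[\tilde\Gamma_y(t)\mid\mathbf x,\boldsymbol\beta]=\Gamma_y(\gamma\mathbf x^{\mathrm T}\boldsymbol\beta)+O(n^{-3}).$$
The Poisson tail beyond $\log n$ is also $O(n^{-3})$. Thus $n$ converted pairs are within $o(1)$ in total variation of a sample from model (2), with zero part $\pi_i$, link $\psi_i$ and index $(\boldsymbol\beta^{\mathrm T},\mathbf 0^{\mathrm T})^{\mathrm T}$.

In the null case, the converted pairs are within $o(1)$ of a sample in which $Y\sim\bar p_i$ is independent of $\mathbf z$. By (5) and $\omega\le\bar p_0$, the chi-square divergence of $\bar p_1$ from $\bar p_0$ is $o(1/n)$. So the two null samples, for $i=0$ and $i=1$, are within $o(1)$ of each other in total variation.

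Apply a polynomial-time estimator to the converted sample, and accept if its output is closer to the target value for $i=0$ than to that for $i=1$. For each $i$, the whole procedure is a randomized circuit of size
$$n^{O(1)}=\exp\{O(m^{1/(1+\eta')})\}.$$
By C4, its planted and null acceptance probabilities differ by $o(1)$. Hence the acceptance probabilities in the two regression models, averaged over $\boldsymbol\beta$, differ by $o(1)$. In one of the two models, and for some $\boldsymbol\beta$, the error is therefore at least half the distance between the target values with probability at least $1/2-o(1)$. □

### A.12 Proof of Theorem 5

*Proof* The part of Sect. A.8 that concerns $\hat\pi$ does not use the logistic form of the zero part. Rejecting when $\hat\pi>\Delta_n/2$ proves (a).

For (b), omit Steps 1 and 2 and put $\tilde q=1$. In the proof of Lemma 4, $\chi=q$ is now a constant in $[1/2,1]$. Hence $\mathbf V=q\boldsymbol\beta\mathbf c^{\mathrm T}$ and $\mathbf M_\mu=qs_\mu\boldsymbol\beta\boldsymbol\beta^{\mathrm T}$ exactly, and the rest of that proof is unchanged. Lemma 3 holds because $q\ge1/2$. The argument of Sect. A.9 gives $|\hat\pi-\pi|\le n^{-\kappa+\eta/2}$ with probability tending to one, uniformly over the model. Reject when $\hat\pi>\Delta_n/2$.

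For (c) and (d), use $\pi_0=0$ in Sects. A.10 and A.11. The two models constructed there then belong to $H_0$ and $H_1$, respectively. Those proofs show that the acceptance probabilities of any test in the stated class, averaged over $\boldsymbol\beta$, differ by $o(1)$ between the two models. □

## References

Ali, E. (2026). Sharp minimax rates and adaptive estimation of latent proportions in bivariate Poisson mixtures. arXiv:2611.26047.

Bonhomme, S., Jochmans, K., & Weidner, M. (2024). A Neyman-orthogonalization approach to the incidental parameter problem. arXiv:2412.10304.

Bruna, J., Regev, O., Song, M. J., & Tang, Y. (2021). Continuous LWE. *Proceedings of the 53rd ACM Symposium on Theory of Computing*, 694–707.

Carroll, R. J., Fan, J., Gijbels, I., & Wand, M. P. (1997). Generalized partially linear single-index models. *Journal of the American Statistical Association*, *92*, 477–489.

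Chen, S., & Meka, R. (2020). Learning polynomials in few relevant dimensions. *Proceedings of the 33rd Conference on Learning Theory*.

Chen, S., Wu, B., Lu, M., Yang, Z., & Wang, T. (2026). Can neural networks achieve optimal computational-statistical tradeoff? An analysis on single-index model. arXiv:2606.15219.

Damian, A., Pillaud-Vivien, L., Lee, J. D., & Bruna, J. (2024). Computational-statistical gaps in Gaussian single-index models. *Proceedings of the 37th Conference on Learning Theory*. arXiv:2403.05529.

Diakonikolas, I., Kane, D. M., & Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *Proceedings of the 58th IEEE Symposium on Foundations of Computer Science*, 73–84.

Dudeja, R., & Hsu, D. (2018). Learning single-index models in Gaussian space. *Proceedings of the 31st Conference on Learning Theory*.

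Feldman, V., Grigorescu, E., Reyzin, L., Vempala, S. S., & Xiao, Y. (2017). Statistical algorithms and a lower bound for detecting planted cliques. *Journal of the ACM*, *64*, Article 8.

Gupte, A., Vafa, N., & Vaikuntanathan, V. (2022). Continuous LWE is as hard as LWE & applications to learning Gaussian mixtures. *Proceedings of the 63rd IEEE Symposium on Foundations of Computer Science*.

Ichimura, H. (1993). Semiparametric least squares (SLS) and weighted SLS estimation of single-index models. *Journal of Econometrics*, *58*, 71–120.

Jin, J., Mackey, L., & Syrgkanis, V. (2025). It's hard to be normal: The impact of noise on structure-agnostic estimation. arXiv:2507.02275.

Lambert, D. (1992). Zero-inflated Poisson regression, with an application to defects in manufacturing. *Technometrics*, *34*, 1–14.

Llop, M. J., Bergesio, A., & Yao, A.-F. (2026). Estimating the partially linear zero-inflated Poisson regression model: a robust approach using a EM-like algorithm. arXiv:2602.20965.

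Lu, M., & Li, C.-S. (2016). Spline-based semiparametric estimation of a zero-inflated Poisson regression single-index model. *Annals of the Institute of Statistical Mathematics*, *68*, 1111–1134.

Mackey, L., Syrgkanis, V., & Zadik, I. (2018). Orthogonal machine learning: Power and limitations. *Proceedings of the 35th International Conference on Machine Learning*.

Mao, C. X., & Lindsay, B. G. (2007). Estimating the number of classes. *Annals of Statistics*, *35*, 917–930.

Song, M. J., Zadik, I., & Bruna, J. (2021). On the cryptographic hardness of learning single periodic neurons. *Advances in Neural Information Processing Systems*, *34*.

Wu, Y., & Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*, *47*, 857–883.

Yu, Y., & Ruppert, D. (2002). Penalized spline estimation for partially linear single-index models. *Journal of the American Statistical Association*, *97*, 1042–1054.
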